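# Optimal worst-case error of quadratic probing estimators for the density matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based probing estimates the local density matrix of a $d$-dimensional metal from $S$ probe vectors with stochastic error $S^{-(d+2)/2d}$. We determine how far this can be improved by estimators that are at most quadratic in the vectors generated from $S$ probes by linear combinations and $W$ multiplications by the Hamiltonian. We consider finite-range lattice Hamiltonians at zero temperature and large system size, and measure the error relative to the local density of states near the Fermi level. The best possible worst-case error is of order $\max\{S^{-(d+2)/2d},W^{-(d+2)/(2d+2)}\}$. The exponent of $S$ therefore cannot be improved within this class, but the cost can. A multilevel gradient estimator attains both limits. In three dimensions it reaches error $\varepsilon$ at cost $\varepsilon^{-8/5}$ per site, where the single-level estimator needs at least $\varepsilon^{-11/5}$ for the same guarantee. For insulators with gap $\Delta$ and small $\varepsilon$, the optimal $W$ in this class is of order $[\Delta^{-1}\ln(1/\varepsilon)]^{d+1}$.

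## I. Introduction

Tight-binding and mean-field models describe electrons by an $N\times N$ single-particle Hamiltonian $H$. Measure energies from the chemical potential. At zero temperature, the free energy and density matrix are then

$$
\Omega=\operatorname{tr}g(H),\qquad f(H)=\mathrm d\Omega/\mathrm dH^{T},\tag{1}
$$

where $g(x)=\min(x,0)$ and $f=g'$ is a step function, with the convention $f(0)=1/2$. Charges and forces require only the elements $f(H)_{ij}$ between nearby orbitals. Many algorithms estimate these at a cost proportional to $N$. Our subject is the smallest possible prefactor.

Probing methods apply polynomials in $H$ to an $N\times S$ matrix $R$, often built from a coloring of the sites [1,2]. Wang, Chern, Batista, and Barros [3] proposed differentiating the trace estimate $\operatorname{tr}R^\dagger g(H)R$. For a model metal they derived the stochastic error $S^{-(d+2)/2d}$, and they confirmed it on clean lattices. At polynomial order $M$, their method takes about $SM$ matrix-vector products.

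There are many other ways to spend these products. Stochastic density functional theory filters the probes on both sides [4], and its noise can be reduced by energy windows [5]. Tempering and multilevel sampling assign different numbers of probes to different polynomial orders [6–8]. Gradients can also be formed from Lanczos vectors [9]. Reference [10] compares the costs of localized and randomized methods for metals, and Refs. [11,12] prove upper bounds on probing errors. These works leave open whether better probes, or better combinations of filtered vectors, would converge faster.

Black-box lower bounds [13,14] do not settle the question. They limit what matrix-vector products can reveal about a matrix, but a bounded number of products reveals a finite-range Hamiltonian completely [15]. A lower bound must therefore restrict what is done with the products. We allow any output that is at most quadratic in them.

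For this class, we show that the optimal worst-case error with $S$ probes and $W$ products is governed by one length,

$$
\ell=\min\{S^{1/d},\,W^{1/(d+1)}\}.\tag{2}
$$

For large systems with gap $\Delta\ge0$, and in the normalization of Sec. II, it obeys

$$
c\,\ell^{-(d+2)/2}e^{-C\Delta\ell}\;\le\;\varepsilon_{\rm opt}\;\le\;C\,\ell^{-(d+2)/2}e^{-c\Delta\ell}.\tag{3}
$$

The lower bound is the main result. It holds for arbitrary probes, permits bias, and allows a limited amount of adaptivity. The upper bound combines the gradient of Ref. [3] with multilevel sampling [6–8,16]. It assumes neither translation invariance nor a Fermi surface.

## II. Probing on a fixed budget

### A. Hamiltonians

Place one orbital on each of the $N$ sites of a cube in $\mathbb Z^d$, and let $r_{ij}$ be the distance in the maximum norm. Fix an integer range $r_0\ge3$ and a number $0\le\Delta\le1/4$. A Hermitian matrix $H$ is *admissible* if $\|H\|\le1$, if $H_{ij}=0$ for $r_{ij}>r_0$, and if no eigenvalue lies in $(-\Delta,\Delta)$. The case $\Delta=0$ imposes no gap and includes metals.

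The positive constants $c,C$ depend only on $d$ and $r_0$, and may change from line to line.

### B. Estimators

A *scheme* with budget $(S,W)$, where $S,W\ge1$, computes

$$
y_k=H\Big(r_k+\sum_{j<k}y_jA_{jk}\Big),\qquad k=1,\dots,W.\tag{4}
$$

The matrix $R=(r_1,\dots,r_W)$ has rank at most $S$. With $Y=(y_1,\dots,y_W)$, the scheme returns local elements of

$$
\tilde f(H)=F_0+YF_1^\dagger+F_2Y^\dagger+YKY^\dagger.\tag{5}
$$

The matrices $R,A,F_0,F_1,F_2,K$ do not depend on $H$ and are otherwise arbitrary. The lower bound charges nothing for evaluating Eq. (5).

A *method with $b$ adaptive bits* draws a list of $2^b$ schemes at random, independently of $H$. It then selects one of them, using any information about $H$ whatsoever.

The case $b=0$ contains direct and gradient-based probing with any distribution of probes. It also contains two-sided polynomial filters, energy windows, and sums over polynomial orders. The adaptive bits cover Lanczos and conjugate-gradient coefficients, or a search for the chemical potential, when these scalars are rounded to finite precision.

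The class excludes spatial truncation of computed vectors, preconditioners, embedded fragments, and sparse factorizations.

### C. Error measure

Without a gap, no polynomial resolves the occupation of every level. The error should therefore be compared with the spectral weight near the Fermi level. Let $\nu_i$ be the local density of states, defined by $\phi(H)_{ii}=\int\phi\,\mathrm d\nu_i$, and set

$$
\rho_i=\sup_{y\ge1/W}\frac{\nu_i([-y,y])}{y}.\tag{6}
$$

Always $\rho_i\ge1$. If the local density of states is bounded at resolution $1/W$, then $\rho_i$ is of order one. In an insulator, $\rho_i\le1/\Delta$.

Write $\delta f=\tilde f(H)-f(H)$. The error $\varepsilon$ of a method is defined by

$$
\varepsilon^2=\sup_{H\ \rm admissible}\ \frac1N\sum_i\frac{\langle|\delta f_{ii}|^2\rangle}{\rho_i^2},\tag{7}
$$

where the average is over the randomness of the method. This includes both sampling noise and polynomial truncation error.

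## III. Density matrix estimation

### A. Lower bound

**Theorem 1.** *There is a number $N_0=N_0(d,S,W,\Delta)$ such that, for $N\ge(b+1)N_0$, every method with budget $(S,W)$ and $b$ adaptive bits has*

$$
\varepsilon\ge c\,\ell^{-(d+2)/2}e^{-C\Delta\ell}.\tag{8}
$$

*If $\tilde f(xI)_{ii}$ is independent of $i$ for every real $x$ and every scheme used, then Eq. (8) also holds with the supremum in Eq. (7) restricted to Hamiltonians with all $\rho_i\le4$.*

The last condition holds for direct and gradient-based probing whenever $(RR^\dagger)_{ii}=1$, and for sums of such estimators. For these methods the weights in Eq. (7) can be dropped.

The proof is in Appendix C, and its idea is as follows. We divide the lattice into closed wires of length about $L$, with random shapes and hopping phases. The estimated charge on a wire depends on the scheme only through the matrix polynomial $\tilde f(xI)$. The noise in that charge exposes the off-diagonal elements of this polynomial. An accurate scheme must therefore reproduce $f(x)I$, up to terms of low degree, on about $L^d$ sites at energy resolution $1/L$. This needs about $L^d$ probes. A trace inequality shows that it also needs about $L^{d+1}$ products, however the work is shared among the probes.

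### B. Multilevel gradient-based probing

Appendix A constructs real polynomials $f_M$ of degree less than $M$, with $f_M(x)+f_M(-x)=1$ and

$$
|f_M(x)-f(x)|\le\frac{Ce^{-cM\Delta}}{(1+M|x|)^2},\qquad\Delta\le|x|\le1.\tag{9}
$$

For $\Delta=0$ they are the usual Jackson-damped Chebyshev expansions. Let $g_M(x)=\int_0^xf_M$. Take $M_0=\lfloor c_0\ell\rfloor$ with a small constant $c_0$, and put

$$
M_k=2^kM_0,\qquad S_k=\lceil2^{-3k/2}M_0^d\rceil,\qquad1\le k\le k_*=\lceil\tfrac d2\log_2M_0\rceil.\tag{10}
$$

Color each site by its coordinates modulo $r_0M_0+1$, and let the columns of $R_0$ be the indicator vectors of the colors. For $k\ge1$, let $R_k$ be an $N\times S_k$ matrix of independent uniform phases divided by $\sqrt{S_k}$. The estimator is

$$
\tilde f=\frac{\mathrm d}{\mathrm dH^T}\Big[\operatorname{tr}R_0^\dagger g_{M_0}(H)R_0+\sum_{k=1}^{k_*}\operatorname{tr}R_k^\dagger\,(g_{M_k}-g_{M_{k-1}})(H)\,R_k\Big].\tag{11}
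$$

If $M_0=0$, we return zero.

**Theorem 2.** *The estimator (11) has budget $(S,W)$ and uses no adaptive bits. For every $N$, every admissible $H$, and all $i,j$ with $r_{ij}\le r_0$,*

$$
\langle|\delta f_{ij}|^2\rangle^{1/2}\le C\sqrt{\rho_i\rho_j}\;\ell^{-(d+2)/2}e^{-c\Delta\ell}.\tag{12}
$$

*All these elements can be computed in $O(N\ell^{d+1})$ operations, given the polynomial coefficients.*

The proof is in Appendix B. Each level is one call to the reverse-mode procedure of Ref. [3]. Because Eq. (11) is a gradient, its forces remain conservative when the probes are held fixed.

### C. Computational cost

Theorems 1 and 2 give Eq. (3). For $\Delta=0$ and large $N$, the conditions

$$
S\gtrsim\varepsilon^{-2d/(d+2)},\qquad W\gtrsim\varepsilon^{-(2d+2)/(d+2)}\tag{13}
$$

are each necessary for error $\varepsilon$, and together they are sufficient.

A single level cannot attain the second limit. Suppose that gradient-based probing uses one polynomial $p$ of degree $M$, with $(RR^\dagger)_{ii}=1$. On $H=xI$ its diagonal output is $p'(x)$, and $\rho_i\le1/|x|$. Hence

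$$
\varepsilon\ge\max_{|x|\le1}|xp'(x)-g(x)|\ge c/M.
$$

The last step is Bernstein's theorem that polynomials of degree $M$ approximate $|x|$ on $[-1,1]$ no better than $c/M$ [17]. Combined with the bound on $S$, this gives $SM\gtrsim\varepsilon^{-(3d+2)/(d+2)}$.

| Cost per site for worst-case error $\varepsilon$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Single level, at least | $\varepsilon^{-5/3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-11/5}$ |
| Multilevel, optimal in the class | $\varepsilon^{-4/3}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-8/5}$ |

For a particular material with a smooth density of states, a smaller $M$ may suffice.

For insulators, the right side of Eq. (8) is at least $c\Delta^{(d+2)/2}e^{-C\Delta\ell}$. Once $\varepsilon$ is below a sufficiently high fixed power of $\Delta$, the optimal budgets are therefore

$$
S\asymp[\Delta^{-1}\ln(1/\varepsilon)]^{d},\qquad W\asymp[\Delta^{-1}\ln(1/\varepsilon)]^{d+1}.\tag{14}
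$$

Since $1\le\rho_i\le1/\Delta$, the same holds for the unweighted error. Ordinary colored probing already achieves these budgets (cf. Ref. [11]). What is new is that no method in the class improves them.

## IV. Conclusions

Among estimators of the form (4)–(5), the exponent $(d+2)/2d$ of gradient-based probing is optimal in the worst case. No choice of probes, filters, or energy windows raises it, even at arbitrarily high polynomial order. The remaining gain lies in using fewer probes at higher orders, and Eq. (11) captures all of that gain up to a constant factor.

The hard Hamiltonians are collections of rings and of chains or isolated orbitals, chosen according to the budget. We make no optimality claim for one fixed crystal, or for algorithms outside the class. We have not optimized the constants or tested Eq. (11) numerically.

## Appendix A: Polynomial approximation of the Fermi function

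The Jackson kernel of order $n$ is an even, nonnegative trigonometric polynomial of degree less than $n$ and unit mass. A random angle $\vartheta$ with this density has $\langle\cos\vartheta\rangle=\cos[\pi/(n+1)]$ [18]. Define

$$
\chi_n(\cos\theta)=\langle f(\cos(\theta+\vartheta))\rangle.
$$

This is a polynomial of degree less than $n$. On $[-1,1]$ it satisfies $0\le\chi_n\le1$ and $\chi_n(x)+\chi_n(-x)=1$. Also,

$$
\langle|\cos(\theta+\vartheta)-\cos\theta|^2\rangle\le\langle|e^{i\vartheta}-1|^2\rangle\le\pi^2/n^2.
$$

Changing the sign of $x=\cos\theta$ requires a displacement of at least $|x|$. Markov's inequality then gives $|\chi_n(x)-f(x)|\le\min\{1,\pi^2/(nx)^2\}$. For $M\Delta<16$, the choice $f_M=\chi_M$ satisfies Eq. (9).

For $M\Delta\ge16$ we amplify by majority vote, as in Ref. [19]. Let $n=\lceil4\pi/\Delta\rceil\le13/\Delta$, and let $j$ be the largest odd integer not exceeding $M/n$. Define $f_M(x)$ as the probability of a majority of heads among $j$ independent coins of bias $\chi_n(x)$. It has the required degree and symmetry. A wrong majority needs $(j+1)/2$ wrong coins, so for $|x|\ge\Delta$,

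$$
|f_M(x)-f(x)|\le2^j\Big(\frac{\pi}{n|x|}\Big)^{j+1}\le2^{-(j+1)}\frac{(M\Delta)^2}{(Mx)^2}.
$$

Since $j+2>M\Delta/13$, Eq. (9) follows.

## Appendix B: Error analysis for multilevel probing

If $M_0=0$, then $\ell$ is bounded and Eq. (12) follows from $|f(H)_{ij}|\le1$. Assume $M_0\ge1$.

Let $p$ be a polynomial, with divided difference $p[x,y]=(p(x)-p(y))/(x-y)$ and $p[x,x]=p'(x)$. Let $\Pi_\epsilon$ be the spectral projectors of $H$. Differentiating monomials gives

$$
\frac{\partial}{\partial H_{ji}}\operatorname{tr}R^\dagger p(H)R=\sum_{m,n}Z_{mn}(RR^\dagger)_{mn},\qquad Z_{mn}=\sum_{\epsilon,\epsilon'}p[\epsilon,\epsilon'](\Pi_\epsilon)_{im}(\Pi_{\epsilon'})_{nj}.\tag{B1}
$$

Orthogonality of the projectors implies

$$
\sum_mZ_{mm}=p'(H)_{ij},\qquad\sum_{m,n}|Z_{mn}|^2=\iint|p[x,y]|^2\,\mathrm d\nu_i(x)\,\mathrm d\nu_j(y).\tag{B2}
$$

*Budget.* Level $k$ is a linear combination of matrices $(H^aR_k)(H^{a'}R_k)^\dagger$ with $a+a'<M_k$, so it has the form (5). With $S_0=(r_0M_0+1)^d$, Eq. (10) gives

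$$
\sum_{k\ge0}S_k\le CM_0^d,\qquad\sum_{k\ge0}S_kM_k\le CM_0^{d+1}.
$$

For small $c_0$ these sums are at most $S$ and $W$. In particular, every $M_k\le W$. Reverse-mode differentiation evaluates level $k$ in $O(NS_kM_k)$ operations [3].

*Level zero.* For $p=g_{M_0}$ and $r_{ij}\le r_0$, the coefficient $Z_{mn}$ vanishes unless $r_{mn}\le r_0M_0$. Distinct sites of one color are farther apart than this. The level therefore returns $f_{M_0}(H)_{ij}$ exactly.

*Higher levels.* The polynomial $p=g_{M_k}-g_{M_{k-1}}$ is even. Thus $|p[x,y]|$ is at most the mean of $|p'|$ between $|x|$ and $|y|$. Integrating Eq. (9) gives, for $x,y$ in the spectrum,

$$
|p[x,y]|\le\frac{Ce^{-cM_0\Delta}}{(1+M_k|x|)(1+M_k|y|)}.\tag{B3}
$$

For $M\le W$, Eq. (6) implies $\nu_i([-y,y])\le\rho_i(y+1/M)$ for all $y\ge0$. Hence

$$
\int\frac{\mathrm d\nu_i(x)}{(1+M|x|)^2}=\int_0^\infty\frac{2M\,\nu_i([-y,y])}{(1+My)^3}\,\mathrm dy\le\frac{2\rho_i}{M}.\tag{B4}
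$$

The diagonal elements of $R_kR_k^\dagger$ equal one. Its off-diagonal elements are uncorrelated, with mean zero and variance $1/S_k$. By Eqs. (B1)–(B4), level $k$ has mean $p'(H)_{ij}$ and variance at most $C\rho_i\rho_je^{-cM_0\Delta}/(S_kM_k^2)$. The levels are independent, so

$$
\operatorname{var}[\tilde f_{ij}]\le C\rho_i\rho_j\,e^{-cM_0\Delta}M_0^{-d-2}\sum_{k\ge1}2^{-k/2}.
$$

*Bias.* The means telescope to $f_M(H)_{ij}$ with $M=M_{k_*}\ge M_0^{(d+2)/2}$. By Cauchy–Schwarz and Eqs. (9) and (B4), the bias is at most

$$
\Big(\int|f_M-f|\,\mathrm d\nu_i\int|f_M-f|\,\mathrm d\nu_j\Big)^{1/2}\le C\sqrt{\rho_i\rho_j}\,\frac{e^{-cM_0\Delta}}{M}.
$$

This proves Theorem 2. ∎

## Appendix C: Error analysis for arbitrary methods

### 1. Main result

Let $L$ be a positive multiple of 4, to be chosen below. Put

$$
\eta=\max\{\Delta,1/L\},\qquad x(\theta)=\sqrt{\eta^2+(1-\eta^2)\sin^2(\theta/2)}.
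$$

Then $1/L\le\eta\le1/4$ and $\eta\le x(\theta)\le1$.

We first study one scheme on a *cell*, a cube of side $32LW$ with $N_c$ sites. For real $x$, define matrix polynomials $G$ and $q$ by

$$
G(x)=\tilde f(xI),\qquad G(-x)-G(x)=x\,q(x^2).
$$

An exact estimator would have $q(x^2)=I/|x|$. We compare the two through the Fourier coefficients

$$
Q(\tau)=\int_{-\pi}^{\pi}\frac{\mathrm d\theta}{2\pi}\,e^{-i\tau\theta}\,\eta\,q(x(\theta)^2),\qquad\sigma(\tau)=\int_{-\pi}^{\pi}\frac{\mathrm d\theta}{2\pi}\,e^{-i\tau\theta}\frac{\eta}{x(\theta)}.\tag{C1}
$$

For a scalar or matrix sequence, write $\|X\|^2=\sum_{\tau\ge0}\|X(\tau)\|_F^2$, using the Frobenius norm. The next four lemmas are proved in the subsections that follow.

**Lemma 1.** *For $\tau\ge0$ we have $Q(\tau)=P\mathcal N^\tau P'$, where $\mathcal N$ is nilpotent of size $2W$. Moreover, $Q(\tau)=0$ for $\tau\ge W$, and every linear combination of the $Q(\tau)$ has rank at most $2S$.*

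**Lemma 2.** *There are two ensembles of admissible Hamiltonians on the cell, both independent of the scheme. The atomic ensemble has $\rho_i\le1/\eta$, and the ring ensemble has $\rho_i\le2$. Let $E_{\rm at}$ and $E_{\rm ring}$ be the respective means of $N_c^{-1}\sum_i|\delta f_{ii}|^2$. For some set $B$ of $(L/4)^d$ sites, the principal submatrices $Q_B(\tau)$ satisfy*

$$
\sum_{\tau\ge2L}e^{-2\tau/L}\|Q_B(\tau)-\sigma(\tau)I\|_F^2\le C\eta|B|\,(E_{\rm at}+L^{d+2}E_{\rm ring}).\tag{C2}
$$

**Lemma 3.** *Let $X(\tau)=P\mathcal N^\tau P'$ be square matrices, with $\mathcal N$ nilpotent of size $D$. For every integer $T\ge0$,*

$$
\sum_{\tau\ge T}|\operatorname{tr}X(\tau)|^2\le\frac{D}{T+1}\,\|X\|^2.\tag{C3}
$$

**Lemma 4.** *There are an absolute constant $0<\alpha\le1$ and a function $\Phi(u)=\sum_{s\ge2L}\Phi_su^s$, analytic and of modulus at most one on $|u|\le e^{1/L}$, such that $\psi(\tau)=e^{-\tau/L}\sum_s\Phi_s\sigma(\tau+s)$ obeys*

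$$
\|\psi\|^2\ge\eta\,e^{-C\eta L},\qquad\sum_{\tau\ge\alpha L}|\psi(\tau)|^2\ge\tfrac12\|\psi\|^2.\tag{C4}
$$

*One scheme on one cell.* Set $X(\tau)=e^{-\tau/L}\sum_s\Phi_sQ_B(\tau+s)$ and $\mathcal E=\|X-\psi I\|$. The sequence $X-\psi I$ is obtained from the weighted sequence in Eq. (C2) by a convolution with multiplier $\Phi(e^{1/L+i\theta})$, followed by restriction to $\tau\ge0$. By Parseval's identity, $\mathcal E^2$ is at most the left side of Eq. (C2).

By Lemma 1, $X$ has the form required in Lemma 3, with nilpotent matrix $e^{-1/L}\mathcal N$. Each $X(\tau)$ also has rank at most $2S$, so $|\operatorname{tr}X(\tau)|^2\le2S\|X(\tau)\|_F^2$. Together these facts give

$$
\sum_{\tau\ge\alpha L}|\operatorname{tr}X(\tau)|^2\le\kappa\|X\|^2,\qquad\kappa=\min\Big\{2S,\frac{2W}{\alpha L}\Big\}.
$$

Choose $L=4\lceil32\ell/\alpha\rceil$. Equation (2) then ensures $\kappa\le|B|/16$. The triangle inequality and Eq. (C4) yield

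$$
\tfrac12|B|\,\|\psi\|-\sqrt{|B|}\,\mathcal E\le\tfrac14\sqrt{|B|}\,\big(\sqrt{|B|}\,\|\psi\|+\mathcal E\big).
$$

Hence $\mathcal E\ge\sqrt{|B|}\,\|\psi\|/5$. Equations (C2) and (C4), with $\eta L\ge1$, now imply

$$
E_{\rm at}+L^{d+2}E_{\rm ring}\ge e^{-C\eta L}.\tag{C5}
$$

Draw $H$ from either ensemble with probability $1/2$. Since $\eta^2\ge L^{-d-2}$ and $\eta L\le1+\Delta L$, the loss $z=N_c^{-1}\sum_i|\delta f_{ii}|^2/\rho_i^2$ satisfies

$$
\langle z\rangle\ge\tfrac12\big(\eta^2E_{\rm at}+\tfrac14E_{\rm ring}\big)\ge z_0:=c\,\ell^{-d-2}e^{-C\Delta\ell}.\tag{C6}
$$

*Many cells and adaptive selection.* Every output is a polynomial of degree at most $2W$ in the elements of $H$. The functions $H\mapsto\delta f_{ii}/\rho_i$ therefore lie in a finite-dimensional space of bounded functions that does not depend on the scheme. Equivalence of the $L^2$ and $L^\infty$ norms on this space gives $z\le\Lambda\langle z\rangle$ almost surely, for some $\Lambda=\Lambda(d,S,W,\Delta)$.

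For $N\ge N_c$, pack the lattice with $n_c$ disjoint cells covering at least a fraction $2^{-d}$ of its sites. Draw the cell Hamiltonians independently, with no hopping between cells. Isolate the remaining sites at energy 1.

A scheme on the lattice restricts to a scheme with the same budget on each cell, and its cell losses are independent. Apply Hoeffding's inequality to the variables $z/\langle z\rangle\in[0,\Lambda]$. The mean cell loss is below $z_0/2$ with probability at most $\exp(-n_c/2\Lambda^2)$.

Suppose $n_c\ge2\Lambda^2(b+1)$. By a union bound, with probability at least $1/2$ every scheme in a given list of $2^b$ has mean cell loss at least $z_0/2$. This includes whichever scheme is selected. Averaging over the list gives $\varepsilon^2\ge2^{-d}z_0/4$, which is Eq. (8). The last assertion of Theorem 1 is proved in Subsection 6.

### 2. Algebraic structure of a scheme

We prove Lemma 1. For $H=xI$, Eq. (4) gives $Y=xR(I-xA)^{-1}$, with $A$ strictly upper triangular. Inserting this into Eq. (5) shows that every nonconstant coefficient of $G$ has the form $RZ+Z'R^\dagger$. This proves the rank statement.

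Block inversion gives

$$
G(x)=F_0+x\,(R,\;F_2)\,(I-x\mathcal A)^{-1}\begin{pmatrix}F_1^\dagger\\R^\dagger\end{pmatrix},\qquad\mathcal A=\begin{pmatrix}A&K\\0&A^\dagger\end{pmatrix}.
$$

The matrix $\mathcal A$ is nilpotent of size $2W$. Taking the odd part, we find $q(x^2)=P(I-x^2\mathcal A^2)^{-1}P''$ for constant matrices $P,P''$. Thus $q$ has degree less than $W$, and $Q(\tau)=0$ for $\tau\ge W$.

For small real $s$, write $1-s\,x(\theta)^2=a_1+a_2\cos\theta$, where $a_1=1-s(1+\eta^2)/2$ and $a_2=s(1-\eta^2)/2$. By the Poisson kernel formula, its reciprocal has Fourier coefficients $a(s)\,n(s)^{|\tau|}$, where

$$
a(s)=(a_1^2-a_2^2)^{-1/2},\qquad n(s)=-\frac{a_2}{a_1+\sqrt{a_1^2-a_2^2}}.
$$

This is an identity of power series in $s$, so we may substitute $s=\mathcal A^2$. Since $n(0)=0$, the matrix $\mathcal N=n(\mathcal A^2)$ is nilpotent. The lemma follows with $P'=\eta\,a(\mathcal A^2)P''$. ∎

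### 3. Test Hamiltonians

We prove Lemma 2. Divide the central cube of side $16LW$ into cubes of side $L$. The points of $4\mathbb Z^d$ in one such cube form a *block*. There are $N_c/(2L)^d$ blocks, each with $(L/4)^d$ sites.

*Atomic ensemble.* Draw $\theta\in[-\pi,\pi]$ with probability density $\eta/[2\pi x(\theta)^2]$. Take $H=\pm x(\theta)I$ with a fair sign. Then $\rho_i\le1/\eta$, and Parseval's identity gives

$$
\sum_{m,\tau}|Q_{mm}(\tau)-\sigma(\tau)|^2=\eta\sum_m\big\langle|G_{mm}(-x)-G_{mm}(x)-1|^2\big\rangle\le4\eta N_cE_{\rm at}.\tag{C7}
$$

*A single ring.* Take $2J$ sites, with $J\ge L$, decoupled from all others and labeled by $t\in\mathbb Z/2J\mathbb Z$. Let $Ue_t=\zeta_te_{t+1}$, with independent uniform phases $\zeta_t$, and let $\Gamma e_t=(-1)^te_t$. With a fair sign $s$, put

$$
H=\frac{\sqrt{1-\eta^2}}{2i}(U-U^\dagger)+s\eta\Gamma.
$$

Since $\Gamma U=-U\Gamma$, the matrix $H^2$ equals $x(\theta)^2$ with $e^{i\theta}$ replaced by $U^2$. The eigenvalues of $H$ are $\pm x(\theta)$ at $J$ equally spaced angles. The true charge of the ring is therefore $J$.

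The eigenvectors of $U$ have equal weight on all sites, and $x(\theta)\ge|\theta|/\pi$ on $[-\pi,\pi]$. Hence $\nu_i([-y,y])\le y+1/J$. This weight vanishes for $y<\eta$, so $\rho_i\le2$.

The output of a scheme can be expanded as $\sum H^aC_{aa'}H^{a'}$ with constant matrices $C_{aa'}$, and then $G(x)=\sum x^{a+a'}C_{aa'}$. The projector onto the ring commutes with $H$. Cyclicity of the trace gives

$$
\sum_{i\in\rm ring}\tilde f_{ii}=\sum_{m,n\in\rm ring}\big[G_{mn}(H)\big]_{nm},\tag{C8}
$$

where the scalar polynomial $G_{mn}$ is evaluated at $H$. Because $H^2$ does not depend on $s$, the part of Eq. (C8) that is odd in $s$ equals

$$
-\frac s2\sum_t\sum_{\tau\in\mathbb Z}(-1)^t\,Q_{t,t+2\tau}(\tau)\,(U^{2\tau})_{t+2\tau,t}.
$$

For $0<\tau<J$, the last factor is $\zeta_t\zeta_{t+1}\cdots\zeta_{t+2\tau-1}$. This monomial occurs in no other term, and distinct monomials are orthonormal. Bessel's inequality and Cauchy–Schwarz give

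$$
\sum_t\sum_{0<\tau<J}|Q_{t,t+2\tau}(\tau)|^2\le4\Big\langle\Big|\sum_{i\in\rm ring}\delta f_{ii}\Big|^2\Big\rangle\le8J\sum_{i\in\rm ring}\langle|\delta f_{ii}|^2\rangle.\tag{C9}
$$

*Tiling by rings.* Fix $J=4Lp$, with $p\in\{1,\dots,W\}$. Choose a coordinate axis uniformly, and a transverse vector $v$ uniformly from $\{-L,\dots,L\}^{d-1}$. Build a ring with one site in each of the planes $0,\dots,2J-1$ normal to the axis:

- Sites $0$ and $J$ lie in planes $0$ and $2J-1$.
- For $0<j<J$, sites $j$ and $-j$ occupy planes $2j-1$ and $2j$, in an order set by an independent fair coin.
- For $0<j<J$, site $j$ has transverse coordinates $\operatorname{sgn}(v_\mu)\min\{|v_\mu|,j,J-j\}$. All other sites have transverse coordinates zero.

Consecutive sites are at distance at most 3. The translates of this ring by all transverse vectors, and by multiples of $2J$ along the axis, tile $\mathbb Z^d$. Shift the tiling uniformly modulo $2J$ along the axis. Keep the rings contained in the cell, and isolate the other sites at energy 1. The resulting Hamiltonian is admissible, and every ring that meets a block is kept. Let $E_p$ be the mean squared error per site for this value of $p$.

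Fix distinct sites $m,n$ in one block, and an integer $2L\le\tau\le J/2$. We claim that $n$ lies $2\tau$ steps after $m$ on a common ring with probability at least $c/(JL^{d-1})$.

With probability at least $1/d$, the axial component of $n-m$ is $4a\ne0$, where $|a|<L/4$. Put $j=\tau+a$ and $j'=\tau-a$. These are distinct, with $0<j'<J$ and $L\le j\le J-L$. With probability $1/J$, the shift puts $m$ in plane $2j'-1$ or $2j'$. In that case $n$ is in plane $2j-1$ or $2j$. With probability $1/4$, the two coins assign labels $-j'$ and $j$ to the planes of $m$ and $n$. Finally, $v$ equals the transverse part of $n-m$ with probability $(2L+1)^{1-d}$. Since $j+j'=2\tau$, the claim follows.

Sum Eq. (C9) over the rings and average over the tiling. Using an overbar for the mean over blocks, we obtain

$$
\overline{\sum_{m\ne n\in B}\ \sum_{2L\le\tau\le2Lp}|Q_{mn}(\tau)|^2}\le Cp^2L^{2d+1}E_p.\tag{C10}
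$$

*Ring ensemble.* Draw $p\in\{1,\dots,W\}$ with probability proportional to $p^2e^{-4p}$. For each $2L\le\tau<W$, use Eq. (C10) with $p=\lceil\tau/2L\rceil$, for which $e^{-2\tau/L}\le e^{-4(p-1)}$. Larger $\tau$ contribute nothing, by Lemma 1.

The off-diagonal part of the left side of Eq. (C2) thus has block mean at most $CL^{2d+1}E_{\rm ring}$. By Eq. (C7), the diagonal part has block mean at most $C\eta L^dE_{\rm at}$. Since $\eta L\ge1$, some block satisfies Eq. (C2). ∎

### 4. A trace inequality for terminating recurrences

We prove Lemma 3. It extends the inequality $|\operatorname{tr}X|^2\le\operatorname{rank}(X)\|X\|_F^2$, which underlies the Welch bound [20] and its use in probing [1]. The factor $T+1$ accounts for polynomial order. Equality holds for $X(\tau)=\delta_{\tau T}I_n$, which can be realized with $D=n(T+1)$.

Let $V$ be the space of vector sequences $(P\mathcal N^\tau a)_{\tau\ge0}$, as $a$ varies. Choose an orthonormal basis $v_1,\dots,v_{D'}$, where $D'\le D$. The left shift maps $V$ into itself and is nilpotent there. Its positive powers have trace zero, so

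$$
\sum_j\sum_{\tau\ge0}v_j(\tau)^\dagger v_j(\tau+h)=0,\qquad h\ge1.
$$

Equivalently, the Fourier transforms satisfy

$$
\sum_j|\hat v_j(\theta)|^2=D'\quad\text{for every }\theta.\tag{C11}
$$

A terminating recurrence thus cannot concentrate its states near one frequency. This is a form of a familiar property of lossless finite filters [21].

Let $\phi(\tau)=\operatorname{tr}X(\tau)$ for $\tau\ge T$, and let $\phi$ vanish at all other integers. Put $\phi_s(\tau)=\phi(\tau+s)$, and extend each $v_j$ by zero to negative $\tau$. Parseval's identity and Eq. (C11) give

$$
\sum_{s\in\mathbb Z}\sum_{j,m}|(\phi_se_m,v_j)|^2=D'\|\phi\|^2,
$$

where $(\cdot,\cdot)$ is the inner product of sequences. Let $\Pi_V$ be the orthogonal projector onto $V$. For some $s\in\{0,\dots,T\}$ we must have

$$
\sum_m\|\Pi_V(\phi_se_m)\|^2\le\frac{D}{T+1}\|\phi\|^2.
$$

The sequences $\xi_m(\tau)=X(\tau+s)e_m$ belong to $V$, and $\phi_s$ is supported on $\tau\ge0$. Therefore

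$$
\|\phi\|^2=\sum_m\big(\Pi_V(\phi_se_m),\xi_m\big)\le\sqrt{\frac D{T+1}}\;\|\phi\|\,\|X\|,
$$

which gives Eq. (C3). ∎

### 5. Construction of the filter

We prove Lemma 4. Put $\lambda=(1-\eta)/(1+\eta)$. Then $e^{-3\eta}\le\lambda\le e^{-2\eta}$, $\eta\le1-\lambda\le2\eta$, and

$$
\frac{\eta}{x(\theta)}=\frac{1-\lambda}{|1-\lambda e^{i\theta}|}.
$$

Collapsing the contour in Eq. (C1) onto the cut $[0,\lambda]$ gives, for $\tau\ge0$,

$$
\sigma(\tau)=\frac{1-\lambda}{\pi}\int_0^\lambda u^\tau w(u)\,\mathrm du,\qquad w(u)=[u(\lambda-u)(1-\lambda u)]^{-1/2}.\tag{C12}
$$

Let $k=\lceil\eta L\rceil$, so that $1\le k\le\min\{L,2\eta L\}$. In the manner of a Rodrigues formula, define

$$
\Phi^{(0)}(u)=\frac1{w(u)}\frac{\mathrm d^k}{\mathrm du^k}\big[u^{3L}h(u)^kw(u)\big],\qquad h(u)=\frac{\lambda-u}{1-\lambda u}.
$$

The function $w^{(j)}/w$ is rational, with poles of order at most $j$ at $0$, $\lambda$, and $1/\lambda$. By Leibniz's rule, $\Phi^{(0)}$ is rational, has no finite pole except $1/\lambda$, and vanishes to order at least $3L-k\ge2L$ at zero.

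*Size of the filter.* Let $\gamma=1-\sqrt\lambda$, so that $\eta/2\le\gamma\le2\eta$. Since $e^{1/L}\le\lambda^{-1/2}$, a point $u$ with $|u|=e^{1/L}$ is at distance at least $\gamma$ from $0$, $\lambda$, and $1/\lambda$. On the disk $|u'-u|\le\gamma/2$, a local branch of $w$ satisfies $|w(u')/w(u)|\le2^{3/2}$. On the same disk, $|u'|^{3L}\le e^{6k}$ and

$$
|h(u')|=\frac1\lambda\Big|1-\frac{1-\lambda^2}{1-\lambda u'}\Big|\le C.
$$

Cauchy's estimate gives

$$
|\Phi^{(0)}(u)|\le k!\,(2/\gamma)^kC^k\le(C_1L)^k.\tag{C13}
$$

By the maximum principle, this holds throughout $|u|\le e^{1/L}$.

*The filtered sequence.* Define $\psi^{(0)}$ from $\Phi^{(0)}$ as in Lemma 4. Insert Eq. (C12) and integrate by parts $k$ times. All boundary terms vanish, leaving

$$
|\psi^{(0)}(\tau)|=\frac{1-\lambda}{\pi}\,e^{-\tau/L}\,\tau(\tau-1)\cdots(\tau-k+1)\;\mathcal I(\tau),\qquad\mathcal I(\tau)=\int_0^\lambda u^{\tau+3L-k}h^kw\,\mathrm du.
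$$

On $[0,\lambda]$ we have $0\le h\le1$ and $1-\lambda u\ge\eta$. Hence, for every $\tau\ge0$,

$$
\mathcal I(\tau)\le\eta^{-1/2}\int_0^\lambda\frac{u^{2L-1/2}}{\sqrt{\lambda-u}}\,\mathrm du\le\frac{C}{\sqrt{\eta L}}\le C.
$$

For $2L\le\tau\le3L$, restrict the integral to $[\lambda^3,\lambda^2]$. There $h\ge\lambda/4$, $w\ge1/(1-\lambda^4)$, and $u^{\tau+3L-k}\ge e^{-54k}$. The interval has length $\lambda^2(1-\lambda)$, so $\mathcal I(\tau)\ge C^{-k}$.

The falling factorial is at least $L^k$ in this range of $\tau$, and it always lies between $0$ and $\tau^k$. For absolute constants $C_2,C_3\ge1$ and any $0<\alpha\le1$, it follows that

$$
\sum_{2L\le\tau\le3L}|\psi^{(0)}(\tau)|^2\ge\eta^2L\,(L/C_2)^{2k},\qquad\sum_{\tau<\alpha L}|\psi^{(0)}(\tau)|^2\le\eta^2L\,(C_3\alpha L)^{2k}.
$$

Take $\alpha=1/(C_2C_3)$ and $\Phi=\Phi^{(0)}/(C_1L)^k$. Both parts of Eq. (C4) follow, because $\eta L\ge1$ and $k\le2\eta L$. ∎

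### 6. Hamiltonians with bounded local density of states

It remains to prove the last assertion of Theorem 1. Suppose that $G_{mm}=G_0$ for all $m$. The atomic ensemble was used only in Eq. (C7), and we replace it as follows.

Draw $x=x(\theta)$ and a fair sign as before. Cover at least half of the cell by disjoint straight chains of $L+1$ sites, and isolate the remaining sites at energy 1. On each chain take

$$
H=\sqrt{1-x^2}\;\mathcal T\pm x\Gamma.
$$

Here $\mathcal T$ has nearest-neighbor hoppings of modulus $1/2$ with independent uniform phases. The diagonal matrix $\Gamma$ alternates in sign and equals $1$ at both ends.

We have $H^2=x^2+(1-x^2)\mathcal T^2\ge\mathcal T^2$, and $H$ is admissible. The eigenvalues of $\mathcal T$ are $\cos[\pi a/(L+2)]$ for $a=1,\dots,L+1$. Its eigenvectors have weight at most $2/(L+2)$ per site. Thus $\nu_i([-y,y])\le2y+2/(L+2)$. This weight vanishes for $y<\eta$, so $\rho_i\le4$.

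Equation (C8) also holds for a chain. Averaging it over the phases removes the terms $m\ne n$ and leaves $\operatorname{tr}G_0(H)$. Since the chain has an odd number of sites, it has one level at $\pm x$. Its other levels come in opposite pairs that do not depend on the sign.

The mean charge errors for the two signs therefore differ by $G_0(-x)-G_0(x)-1$. Let $E_{\rm ch}$ be the mean squared error per site in this ensemble. Cauchy–Schwarz, averaged over the chains, gives

$$
\big\langle|G_0(-x)-G_0(x)-1|^2\big\rangle\le8(L+1)^2E_{\rm ch}.
$$

Equations (C7), (C2), and (C5) then hold with $E_{\rm at}$ replaced by $CL^2E_{\rm ch}$. An equal mixture of chains and rings satisfies $\langle z\rangle\ge c\,\ell^{-d-2}e^{-C\Delta\ell}$, and the argument with many cells is unchanged. This completes the proof of Theorem 1. ∎
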